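\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\i}{\mathrm{i}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tu}{\widetilde u}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Sculpting attractors with conduction delays alone\\ in large spiking Haken Lighthouse networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
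\maketitle

\begin{abstract}
We show that conduction delays can programme the slow dynamics of a spiking network whose weights are given and never changed. We consider large, densely connected Haken Lighthouse networks with nonlinear neurons and autapses. The mean weights have asymptotically equal row sums and loop gain below one. The delays are bounded, exceed one firing period, and carry an independent triangular jitter two periods wide. Take any $C^1$ vector field that points into a ball. We prove that, with probability tending to one as the network grows, it can be installed by shortening an arbitrarily small fraction of the delays, all by the same arbitrarily small amount. The modified network has a locally attracting invariant manifold on which the lags between groups of neurons follow the vector field, slowed down and to any prescribed $C^1$ accuracy. Slowly varying inputs are allowed. In particular, every finite automaton, and hence every finite directed graph, is realised by stable phase-locked states with input-driven transitions. The proof works directly with firing times and its estimates are uniform in the network size. The fibres to be shortened are selected by an explicit random rule. We do not prove that activity-dependent plasticity learns them.
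\end{abstract}

\section{Introduction}

A basic question about any form of neural plasticity is what it is able to build. For synaptic weights the answer is essentially everything, since recurrent rate networks with suitable weights approximate arbitrary dynamical systems \cite{Funahashi}. White matter offers a second kind of plasticity. Activity changes myelination, myelination changes conduction speed, and so the delays in a network are adjustable too \cite{Gibson,Fields}. This looks like a much weaker resource. A delay cannot change the sign or the strength of a connection, and a change in myelin may move the arrival of a spike only slightly.

The Haken Lighthouse model \cite{Haken,Coombes2025} is a natural setting for the question, because it is a spiking model with an exact firing-time map. Coombes, Thul, Ruschel and Nicks \cite{CTRN} used this map to construct phase-locked states in networks with many delays and to determine their stability. They also gave formal and numerical evidence that slowly adapting delays can move a network between such states. They set the goal of using delays to sculpt network attractors. For heterogeneous networks they singled out excitable network attractors \cite{Ashwin2024}, in which inputs drive transitions between stable states. Related work on phase oscillators finds switching driven by plastic delays \cite{Ruschel} and poses the same goal \cite{Jolly}. These studies start from a network and describe what it does. They leave open which dynamics can be obtained on demand.

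Existing design methods obtain prescribed dynamics by choosing the couplings. This is so for excitable and heteroclinic networks \cite{AP}, for periodic spike patterns \cite{MT}, for Kuramoto networks with a trained feedback loop \cite{deJong}, and for synchronisation engineering, where both the gains and the delays of a nonlinear feedback are designed \cite{Kori}. Delays are known to enlarge the repertoire of spiking networks \cite{Izhikevich}, and feedforward spiking networks have been trained numerically through their delays alone \cite{Grappolini}. We know of no theorem that determines what the delays can make a recurrent spiking network do when its weights are given.

The main contribution of this paper is such a theorem. Under assumptions (A1)--(A4) below, a large Lighthouse network can be made to follow any given vector field, approximately and on a slow time scale, on a locally attracting invariant manifold. The assumptions ask for an autapse, dense coupling with nearly equal mean row sums and loop gain below one, and a spread of delays. The neurons and the weights are left untouched. Each fibre either keeps its delay or has it shortened by one fixed amount, and both this amount and the fraction of fibres affected can be as small as we please. The goal set in \cite{CTRN} for heterogeneous networks follows, within this class, for every transition graph.

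Two ideas in the proof are borrowed. A distribution of delays acts on a rhythm through its Fourier coefficients, as is familiar for phase oscillators \cite{Mallada,Petkoski}. A vector field can be realised on a slow manifold by means of fast hidden units \cite{Vakulenko}, using the approximation theorem of Hornik \cite{Hornik}. The new work is to bring these to bear on a given spiking network. Its coupling is of order one and heterogeneous, and it has $N$ nearly neutral directions. The programme is a far weaker signal than this coupling, and must nevertheless control the network for all time.

The paper is organised as follows. Section~\ref{S:model} describes the networks and Sec.~\ref{S:result} states the theorem. Section~\ref{S:map} sets up the firing-time map. In Sec.~\ref{S:avg} we select the fibres and average over the delays, and in Sec.~\ref{S:slow} we construct an invariant manifold for the averaged map. Section~\ref{S:finite} transfers it to the actual network and treats inputs. Section~\ref{S:automata} deals with excitable network attractors, and Sec.~\ref{S:disc} discusses the scope of the results.

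\section{The Lighthouse model}\label{S:model}

Neuron $i\in\{1,\dots,N\}$ fires at the times $T_i^m$, $m\in\mathbb Z$, at which its phase $\theta_i$ completes a turn of $2\pi$. The dynamics is
\begin{equation}\label{model}
\dot\theta_i=S(\psi_i),\qquad
\psi_i(t)=w_0\sum_m\eta(t-T_i^m)+\sum_{j\ne i}w_{ij}\sum_m\eta(t-T_j^m-\tau_{ij}).
\end{equation}
Here $S$ is smooth, positive and non-decreasing, and $\eta(t)=\alpha^2t\e^{-\alpha t}$ for $t\ge0$, with $\eta(t)=0$ otherwise. The first term is an instantaneous autapse, as in the one- and two-node networks of \cite{CTRN}. We call the connection from $j$ to $i\neq j$ a \emph{fibre}. For a period $T$ we write $P(t)=\sum_m\eta(t-mT)$.

Our first assumption concerns a single neuron in a constant background.
\begin{itemize}
\item[(A1)] There are $r\in\R$ and $T>0$ such that $X(s)=r/T+w_0P(s)$ satisfies $\int_0^TS(X(s))\,\d s=2\pi$, and the function $Z(s)=S'(X(s))/S(X(0))$ is not constant.
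\end{itemize}
For a logistic $S$ the last condition just says that $w_0\ne0$. By (A1) we can fix an integer $\nu\ge1$ such that
\[
\widehat Z=\int_0^TZ(s)\e^{\i\Omega s}\,\d s\ne0,\qquad \Omega=2\pi\nu/T .
\]
We also put
\[
\bar Z=\int_0^TZ(s)\,\d s,\qquad c_q=-w_0\int_0^TZ(s)\sum_{p\ge q}\eta'(s+pT)\,\d s,\qquad c=\sum_{q\ge1}c_q .
\]
The remaining assumptions concern a sequence of networks with $N\to\infty$. All constants in them are independent of $N$.
\begin{itemize}
\item[(A2)] The weights $w_{ij}$, $i\ne j$, are independent random variables, possibly deterministic, with $|w_{ij}|\le K_+/N$ and $\E|w_{ij}|\ge K_-/N>0$. Their means $\bar w_{ij}$ satisfy $\max_i|\sum_j\bar w_{ij}-r|\to0$, where $\bar w_{ii}=0$.
\item[(A3)] All row and column sums of $(|\bar w_{ij}|)$ are at most $K$, where $\sum_{q\ge1}|c_q|+K\bar Z/T^2<1$.
\item[(A4)] A step $\tau_*\in(0,T/\nu)$ is fixed. The delays are $\tau_{ij}=\tau^0_{ij}+\varsigma_{ij}$, with arbitrary deterministic $\tau_{ij}^0\in[T+\tau_*,L]$. The $\varsigma_{ij}$ are independent of each other and of the weights, with density $\Delta(\tau)=\max(T-|\tau-T|,0)/T^2$.
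\end{itemize}

Condition (A3) bounds the loop gain of perturbations in the inter-spike intervals (ISIs). It does not depend on the dynamics to be installed, and it involves the mean weights only. Thus independent weights of mean zero, such as weights uniform on $[-K_+/N,K_+/N]$, may have any amplitude $K_+$. Randomly diluted networks of any fixed density are allowed, as are deterministic heterogeneous weights of either sign.

As an example take the parameters used in \cite{CTRN}, namely $S(x)=1/(1+\e^{-10x})$ and $\alpha=w_0=1$, and let $0\le r\le K\le1$. Then $1/2<S(X)<1$, so (A1) holds for some $T\in(2\pi,4\pi)$, and $Z\le5$. Since $\eta$ decreases on $[1,\infty)$,
\[
\sum_q|c_q|\le5\sum_{q\ge1}\eta(qT)=\frac{5T\e^{-T}}{(1-\e^{-T})^2}<0.06,\qquad \frac{K\bar Z}{T^2}\le\frac5T<0.8 .
\]
Hence (A3) holds as well.

\section{Sculpting prescribed dynamics}\label{S:result}

The dynamics will be carried by the lags between groups of neurons. Given a partition into clusters $V_0,\dots,V_{n-1}$, let $t_k^m$ be the mean of $T_i^m$ over $i\in V_k$. The cluster $V_0$ serves as a clock. For a scale factor $M$ we read out the vector $y^m\in\R^d$ with components
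\begin{equation}\label{readout}
y_a^m=M\Omega\,(t_a^m-t_0^m),\qquad a=1,\dots,d .
\end{equation}
We write $\B_R$ for the closed ball of radius $R$ in $\R^d$, and $\B=\B_1$.

\begin{theorem}\label{main}
Assume (A1)--(A4). Let $f:\R^d\to\R^d$ be $C^1$ with $y\cdot f(y)<0$ for $|y|=1$, and let $\gamma,J>0$. There are constants $n$, $M$, $\varkappa$, $\delta_0>0$ and $\eps\in(0,\gamma)$, independent of $N$, and partitions of the neurons into $n$ clusters, such that the following holds with probability tending to one as $N\to\infty$. One can shorten the delays of at most $\gamma N^2$ fibres, each by $\tau_*$, so that the network has these properties.
\begin{itemize}
\item[(i)] There are $C^1$ functions $\widetilde f$, $\mathcal T$ and $X_i$ on $\B$, with $\|\widetilde f-f\|_{C^1(\B)}\le\gamma$, such that for every $y^0\in\B$ and $t_0^0\in\R$ there is a solution of \eqref{model} satisfying, for all $m\ge0$,
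\[
y^{m+1}=y^m+\eps\widetilde f(y^m)\in\B,\qquad t_0^{m+1}=t_0^m+\mathcal T(y^m),\qquad T_i^m=t_0^m+X_i(y^m).
\]
\item[(ii)] Suppose that the firing times of a solution for $m\le0$ all lie within $\delta_0$ of those of a solution in (i). Then, up to a shift of the index $m$, it converges exponentially to a solution in (i).
\item[(iii)] Let $\iota:\R\to\R^d$ vanish on $(-\infty,0]$, with $\|\iota\|_{C^2}\le J$. Add the current $\eps\varkappa\,\iota_a(\eps t/T)$ to $\psi_i(t)$ for $i\in V_a$, $1\le a\le d$. A solution that starts as in (ii), with $t_0^0\le0$, satisfies
\[
\big|y^{m+1}-y^m-\eps f(y^m)-\eps\,\iota(\eps t_0^m/T)\big|\le\gamma\eps
\]
for as long as $y^m$ stays in $\B$. If it stays there for ever and $\iota$ eventually vanishes, the solution converges to one in (i).
\end{itemize}
The ISIs of all these solutions are $T+O(\eps)$, and $\eps$ can be taken arbitrarily small.
\end{theorem}

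The same sequence of networks serves for every $f$ and every dimension $d$. Only the selected fibres, and the size from which the construction succeeds, depend on the target. For deterministic weights the theorem also shows that arbitrary anatomical delays $\tau^0_{ij}\in[T+\tau_*,L]$ need only be moved by at most $2T$ to install $f$.

The proof occupies Secs.~\ref{S:map}--\ref{S:finite}. It introduces parameters in the order
\[
n,\quad M,\quad\Lambda,\quad\eps,\quad\lambda,\quad\varrho,\quad N,
\]
each chosen in terms of the preceding ones. Constants $C$ may depend on $n,M,\Lambda$, but never on $\eps,\lambda,\varrho$ or $N$.

\section{The firing-time map}\label{S:map}

The state after the $m$th spikes consists of $x=(T_i^m)_i$, taken modulo a common shift, and the history $u=(u^1,u^2,\dots)$ of ISI deviations, $u_j^p=T_j^{m-p+1}-T_j^{m-p}-T$. We work in the window $\mathcal X=\{x:\max_{i,j}|x_i-x_j|<3T/4\}$. Fix a smooth function $\chi$ with bounded derivatives, with $|\chi|\le T/4$ and with $\chi(s)=s$ for $|s|\le T/8$. Put $U_j^p=\sum_{q=1}^p\chi(u_j^q)$. Measuring time $s\ge0$ from the last spike of neuron $i$, we set
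\begin{equation}\label{psi}
\psi_i(s)=\sum_{p\ge0}\Big[w_0\,\eta(s+pT+U_i^p)+\sum_{j\ne i}w_{ij}\,\eta(s+x_i-x_j+pT+U_j^p-\tau_{ij})\Big].
\end{equation}
The next ISI deviation $v=\Phi(x,u)$ and the next state are defined by
\begin{equation}\label{map}
\int_0^{T+v_i}S(\psi_i(s))\,\d s=2\pi,\qquad x'=x+v,\qquad u'=(v,u^1,u^2,\dots).
\end{equation}
All delays are at least $T$, even after shortening. So while $x'\in\mathcal X$, no spike of index $m+1$ arrives before time $T_i^{m+1}$. Orbits of \eqref{map} that stay in $\mathcal X$ with all $|u_j^p|\le T/8$ are therefore exactly solutions of \eqref{model}.

The random part of the coupling is not small in the maximum norm, whereas nonlinear terms are not controlled by a mean-square norm. We therefore use the family of norms
\[
\|x\|_\lambda=\max\big(|x|_{\rm rms},\ \lambda\max_i|x_i|\big),\qquad |x|_{\rm rms}^2=N^{-1}\sum_ix_i^2,\qquad 0<\lambda\le1 .
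\]
For $\lambda=1$ this is the maximum norm, and we write the subscript $\infty$ in that case. Histories are measured by $\|u^*\|_\lambda$, where $u_j^*=\sup_p\varpi^{p-1}|u_j^p|$ and the weight $\varpi\in(\e^{-\alpha T/8},1)$ is fixed in Sec.~\ref{S:avg}. All norms built from these will satisfy
\begin{equation}\label{compare}
\lambda\|\cdot\|_\infty\le\|\cdot\|_\lambda\le\|\cdot\|_\infty .
\end{equation}

Derivatives with respect to $(x,u)$ are arrays $(E_{ij}^q)_{q\ge0}$, with $q=0$ referring to $x$. We say that an array \emph{has size $b$} if
\[
|E_{ij}^q|\le Cb\,\e^{-\alpha Tq/8}(\delta_{ij}+1/N).
\]
It then defines an operator of norm at most $Cb$, for every $\lambda$. Differentiating \eqref{map} with respect to any variable gives
\begin{equation}\label{deriv}
\partial\Phi_i=-\frac1{S(\psi_i(T+v_i))}\int_0^{T+v_i}S'(\psi_i(s))\,\partial\psi_i(s)\,\d s .
\end{equation}
The inputs $\psi_i$ are uniformly bounded, and each other neuron enters $\psi_i$ with a factor $O(1/N)$. The variable $u^q$ enters only terms with $p\ge q$, and the arguments of these terms exceed $3pT/4-C$. Finally, $\eta$ is Lipschitz and $\eta'$ has bounded variation, so translation of $\eta'$ is Lipschitz in $L^1$. All these bounds decay at least as fast as $\e^{-\alpha t/2}$. It follows from \eqref{deriv} that, for all admissible weights and delays and all states $e,e'$ with $x$-components in $\mathcal X$,
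\begin{equation}\label{lip}
\D\Phi(e)\text{ has size }1,\qquad \D\Phi(e)-\D\Phi(e')\text{ has size }\|e-e'\|_\infty .
\end{equation}

\section{Averaging over the delays}\label{S:avg}

In this section we show that shortening a few fibres installs, on average, an arbitrary sinusoidal coupling between clusters.

\subsection{Selecting the fibres}

Fix $n$ and assign each neuron independently and uniformly to a cluster. By Hoeffding's inequality \cite{Hoeffding} and a union bound, some assignment satisfies
\[
|V_l|/N\to1/n,\qquad \max_{i,l}\Big|\sum_{j\in V_l}\bar w_{ij}-r/n\Big|\to0 .
\]
We fix such an assignment, which is deterministic from now on. Adding a constant to each block of each row of $(\bar w_{ij})$ gives a matrix $W^\circ$ with
\begin{equation}\label{W0}
\sum_{j\in V_l}w_{ij}^\circ=r/n\quad\text{for all }i,l,\qquad \max_{i,j}|w^\circ_{ij}-\bar w_{ij}|=o(1/N).
\end{equation}

Let $\Xi_{kl}$ be complex numbers and put $\Xi=\max|\Xi_{kl}|$. Given the weights and delays, we shorten the fibre from $j\in V_l$ to $i\in V_k$, independently of the others, with probability
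\begin{equation}\label{rule}
\eps\,\frac{\Xi+\operatorname{sgn}(w_{ij})\re(\Xi_{kl}\e^{\i\Omega\tau_{ij}})}{|V_l|\,\E|w_{ij}|}.
\end{equation}
By (A2) this number lies in $[0,C\eps]$. For small $\eps$, at most $\gamma N^2$ fibres are therefore shortened, with probability tending to one. From here on $\Phi$ refers to the modified network.

Write $\Delta_{ij}(\tau)=\Delta(\tau-\tau_{ij}^0)$. The expected kernel of the modified fibre, including its weight, is $\bar w_{ij}\eta^0_{ij}+\eps\eta_{ij}^1$, where $\eta^0_{ij}=\eta*\Delta_{ij}$ and
\[
\eta_{ij}^1(t)=\frac1{|V_l|}\int\big[\eta(t-\tau+\tau_*)-\eta(t-\tau)\big]\Delta_{ij}(\tau)\Big[\frac{\Xi\,\bar w_{ij}}{\E|w_{ij}|}+\re(\Xi_{kl}\e^{\i\Omega\tau})\Big]\d\tau .
\]
The \emph{averaged map} $\bar\Phi$ is defined by \eqref{psi} and \eqref{map} with each $w_{ij}\eta(\cdot-\tau_{ij})$ replaced by $w^\circ_{ij}\eta^0_{ij}+\eps\eta^1_{ij}$. We let this sum include $j=i$, taking $\tau_{ii}^0=L$ and $\bar w_{ii}/\E|w_{ii}|=0$. The averaged map is deterministic and also satisfies \eqref{lip}.

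\subsection{Expansion of the averaged map}

Since $\sum_p\Delta_{ij}(\tau+pT)=1/T$, we have
\begin{equation}\label{sums}
\sum_p\eta_{ij}^0(t+pT)=\frac1T,\qquad
\sum_p\eta_{ij}^1(t+pT)=\frac1{|V_l|}\re\big(\Xi_{kl}P_\nu(\e^{\i\Omega\tau_*}-1)\e^{\i\Omega t}\big),
\end{equation}
where $P_\nu=T^{-1}(1+\i\Omega/\alpha)^{-2}$. The terms with $p<0$ vanish when $t=s+x_i-x_j$ with $s\in[0,T]$ and $x\in\mathcal X$. At $\eps=0$ and $u=0$ we thus have $\psi_i=X$, and so $\bar\Phi(x,0)=0$ for every $x\in\mathcal X$. All $N$ phases are neutral.

For any complex matrix $(C_{kl})$ we may choose
\[
\Xi_{kl}=\frac{-\i(1-c)\,\overline{C_{kl}}}{\Omega P_\nu\widehat Z\,(\e^{\i\Omega\tau_*}-1)} ,
\]
as the denominator is non-zero by (A1) and (A4). By \eqref{deriv} and \eqref{sums}, the derivative of $\bar\Phi$ with respect to $\eps$ at $\eps=0$, $u=0$ is then
\begin{equation}\label{F}
F_i(x)=\frac{1-c}{\Omega}\sum_{l}\frac1{|V_l|}\sum_{j\in V_l}\im\big(C_{kl}\e^{\i\Omega(x_j-x_i)}\big),\qquad i\in V_k .
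\end{equation}

Next we differentiate with respect to the history. Let $\eta^\square_{ij}\ge0$ be the convolution of $\eta$ with the uniform density on $[\tau_{ij}^0,\tau_{ij}^0+T]$. The triangular shape of $\Delta$ gives $T(\eta^0_{ij})'(t)=\eta^\square_{ij}(t)-\eta^\square_{ij}(t-T)$, so the sum over $p\ge q$ telescopes. The derivative with respect to $u^q$ at $\eps=0$, $u=0$ is therefore the matrix
\[
G_{ij}^q(x)=c_q\delta_{ij}+\frac{w_{ij}^\circ}{T}\int_0^TZ(s)\,\eta^\square_{ij}\big(s+x_i-x_j+(q-1)T\big)\,\d s .
\]
The translates of $\eta^\square_{ij}$ by multiples of $T$ sum to $1/T$. Hence the total gain is independent of $x$ and of the anatomical delays:
\begin{equation}\label{G}
\sum_{q\ge1}G^q(x)=G:=cI+\bar ZT^{-2}W^\circ .
\end{equation}
The integrals in $G^q$ are non-negative and decay exponentially in $q$, uniformly in $i,j,x$. By (A3) we can therefore fix $\varpi$ close to $1$ and $\mu<1$ such that, for large $N$,
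\begin{equation}\label{Gbar}
\sum_{q\ge1}\varpi^{-q}|G^q(x)|\le\bar G\quad\text{entrywise for all }x\in\mathcal X,
\end{equation}
where the matrix $\bar G\ge0$ has all row and column sums at most $\mu$. By the Schur test, $G$ and $\bar G$ have norm at most $\mu$ for every $\lambda$.

The kernels $\eta^0_{ij}$ and $\eta^1_{ij}$ have Lipschitz second derivatives with exponential decay, and the autapse kernel is only evaluated at non-negative arguments. The argument for \eqref{lip} can thus be repeated: the first derivatives of $\bar\Phi$ are themselves differentiable in $(\eps,x,u)$ with Lipschitz derivatives, with the same bounds on size. Taylor's theorem in $(\eps,u)$ now gives
\begin{equation}\label{expand}
\bar\Phi(x,u)=\eps F(x)+\sum_{q\ge1}G^q(x)u^q+R(x,u).
\end{equation}
With $b=\eps+\|u\|_\infty$, the remainder satisfies $\|R\|_\infty\le Cb^2$, the array $\D_xR$ has size $b^2$, and $\D_uR$ has size $b$.

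\section{A slow--fast construction}\label{S:slow}

By \eqref{G} and \eqref{expand}, the phases should drift along the vector field
\[
\cF(x)=(I-G)^{-1}F(x).
\]
We choose $(C_{kl})$ so that $\cF$ contains the target, and then justify the reduction.

\subsection{Dynamics of the clusters}

We first prepare the target. Modify $f$ outside a neighbourhood of $\B$ so that $y\cdot f(y)\ge2J+4$ for $|y|=2$. Decrease $\gamma\le1$ so that $y\cdot f(y)<-2\gamma$ near the unit sphere.

We use the following result \cite[Theorem 3]{Hornik}. If a $C^1$ function $\phi:\R\to\R$ is bounded and non-constant, then finite linear combinations of the functions $\phi(A\cdot y+A_0)$ approximate any $C^1$ function on $\R^d$, together with its first derivatives, uniformly on compact sets. Taking $\phi=\sin\circ\arctan$, we find $n$ and
\[
f^1_a(y)=\sum_{h=d+1}^{n-1}b_{ah}\sin\arctan s_h(y),\qquad s_h(y)=A_{h0}+\sum_{a=1}^dA_{ha}y_a,
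\]
with $\|f^1-f\|_{C^1(\B_3)}\le\gamma/4$. The indices $a\in\{1,\dots,d\}$ label visible clusters and the indices $h>d$ label hidden ones. We set
\begin{equation}\label{C}
C_{kk}=\frac\Lambda{1-c},\quad C_{ah}=\frac{b_{ah}}M,\quad C_{ha}=M^2A_{ha},\quad C_{h0}=M(1+\i A_{h0})-M^2\sum_aA_{ha},
\end{equation}
and let all other entries vanish.

Let $\Pi$ be the projection that averages over each cluster. Let $\vartheta_k$ be $\Omega$ times the difference between the means of $x$ over $V_k$ and over $V_0$. As coordinates for $x$ modulo shifts we use
\[
y_a=M\vartheta_a,\qquad \zeta_h=\vartheta_h-\arctan s_h(y),\qquad \xi=(I-\Pi)x .
\]
The first of these agrees with \eqref{readout}. We measure $y$ in the Euclidean norm and $\zeta$ in the maximum norm.

By \eqref{W0}, $W^\circ$ maps vectors that are constant on clusters to constant vectors. On such vectors $(I-G)^{-1}$ thus acts as multiplication by $1/(1-c)$, modulo shifts. The subspace $\xi=0$ is therefore invariant under $\dot x=\cF(x)$, and on it
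\[
\dot\vartheta_k=\sum_l\im\big(C_{kl}\e^{\i(\vartheta_l-\vartheta_k)}\big).
\]
Substituting \eqref{C} gives
\[
\dot y_a=\sum_hb_{ah}\sin(\vartheta_h-y_a/M),\qquad
\dot\vartheta_h=M(s_h\cos\vartheta_h-\sin\vartheta_h)+O(1).
\]
The last term comes from $M^2(\e^{\i y_a/M}-1-\i y_a/M)$ and is bounded in $C^1$ uniformly in $M$. Let $C_1\ge1$ denote constants that depend only on $f^1$ and $J$. For $y\in\B_3$, $|\zeta|\le2M^{-1/2}$ and $\xi=0$ we obtain
\begin{equation}\label{cluster}
\begin{aligned}
\dot y&=f^1(y)+R_1,&&|R_1|+|\D_yR_1|\le C_1M^{-1/2},\quad|\D_\zeta R_1|\le C_1,\\
\dot\zeta_h&=-M\sqrt{1+s_h^2}\,\sin\zeta_h+R_{2,h},\quad&&|R_2|+|\D R_2|\le C_1 .
\end{aligned}
\end{equation}
For large $M$ and small $\xi$ these states lie well inside $\mathcal X$, since $|\vartheta_h|\le\pi/2+2M^{-1/2}$.

\subsection{Adapted norms}

Two further groups of variables have to be contracted: the deviations $\xi$ within clusters, and the histories.

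Identify the range of $I-\Pi$ with the quotient of $\R^N$ by the vectors that are constant on clusters. The quotient norm $\|\cdot\|_{\lambda,\rm quot}$ lies between $\frac12\|\cdot\|_\lambda$ and $\|\cdot\|_\lambda$. The matrix $G$ acts on the quotient with norm at most $\mu$. Let $Q$ be the action of $(I-G)^{-1}$ there. The function $z\mapsto\exp(-t/(1-z))$ is bounded by $\e^{-t/2}$ in the unit disc, so its Taylor coefficients are too. Hence $\e^{-tQ}$ has norm at most $\e^{-t/2}/(1-\mu)$. From now on we use the equivalent norm
\[
\|\xi\|_\lambda:=\sup_{t\ge0}\e^{t/2}\|\e^{-tQ}\xi\|_{\lambda,\rm quot},
\]
in which $\|I-\eps\Lambda Q\|\le1-\eps\Lambda/2+C\eps^2$.

At $\xi=0$ the terms $C_{kk}$ contribute $-\Lambda(I-\Pi)$ to $\D F$. Consequently $\D_\xi\dot\xi=-\Lambda Q+R_3$ there, where $\|R_3\|\le C_M$ with $C_M$ independent of $\Lambda$, $\lambda$ and $N$. We choose $\Lambda=2C_M+4M$. Since $\dot\xi$ vanishes on $\xi=0$, we get
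\begin{equation}\label{xi}
\|I+\eps\D_\xi\dot\xi\|_\lambda\le1-2\eps M+C\eps(\eps+\|\xi\|_\infty),\qquad \|\D_{(y,\zeta)}\dot\xi\|_\lambda\le C\|\xi\|_\infty .
\end{equation}

For histories we use from now on the norm
\[
\|u\|_\lambda:=\inf\{\|w\|_\lambda:\ w\ge u^*,\ \bar Gw\le w\},
\]
with inequalities understood componentwise. The choice $w=(I-\bar G)^{-1}u^*$ shows that it lies between $\|u^*\|_\lambda$ and $\|u^*\|_\lambda/(1-\mu)$. Define
\[
\mathcal L(x)u=\Big(\sum_qG^q(x)u^q,\ u^1,\ u^2,\dots\Big).
\]
If $w$ is admissible for $u$, then $\varpi w$ is admissible for $\mathcal L(x)u$, by \eqref{Gbar}. Therefore $\|\mathcal L(x)\|_\lambda\le\varpi$.

\subsection{An invariant manifold for the averaged map}

Put $\tu^p=u^p-\eps\cF(x)$ and $z=(\zeta,\xi,\tu)$, with the norm
\[
\|z\|_\lambda=\max\big(|\zeta|,\ \eps^{-1/4}\|\xi\|_\lambda,\ \eps^{-3/2}\|\tu\|_\lambda\big).
\]
Let $\Psi$ and $\bar\Psi$ denote the actual and the averaged firing-time maps, written as $(y,z)\mapsto(y',z')$. Let
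\[
\cD=\{z:\ |\zeta|\le M^{-1/2},\ \|\xi\|_\infty\le\eps^{1/2},\ \|\tu\|_\infty\le\eps^{7/4}\}.
\]
For a tangent vector $(\delta y,\delta z)$ with image $(\delta y',\delta z')$ we consider the inequalities
\begin{equation}\label{cone}
|\delta y'-\delta y|\le\eps a_0\big(|\delta y|+\|\delta z\|\big),\qquad
\|\delta z'\|\le(1-\eps m_0)\max\big(\|\delta z\|,\ \ell|\delta y|\big),
\end{equation}
and
\begin{equation}\label{close}
|y'-y-\eps f(y)|\le\eps\gamma_0,\qquad
|\delta y'-\delta y-\eps\D f(y)\delta y|\le\eps\gamma_0|\delta y|\quad\text{if }\|\delta z\|\le\ell|\delta y| .
\end{equation}

\begin{proposition}\label{est}
Let $M$ be large, then $\eps$ small, and put $\ell=M^{-1/4}$. For all large $N$ the map $\bar\Psi$ sends $\B_2\times\cD$ into $\R^d\times\cD$. On $\B_3\times2\cD$ it satisfies \eqref{cone} and \eqref{close}, in the norm $\|\cdot\|_\lambda$ for every $\lambda$, with $a_0=C_1$, $m_0=M/2$ and $\gamma_0=\gamma/2$.
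\end{proposition}

\begin{proof}
Since $F+G\cF=\cF$, the expansion \eqref{expand} becomes
\begin{align*}
x'&=x+\eps\cF(x)+R_4,\qquad R_4=\sum_qG^q(x)\tu^q+R,\\
\tu'&=\mathcal L(x)\tu+(R,0,0,\dots)+\eps\big(\cF(x)-\cF(x')\big)(1,1,\dots).
\end{align*}
On $\B_3\times2\cD$ we have $\|u\|_\infty\le C\eps$. Regarding $x$ and $\tu$ as the independent variables, we obtain
\begin{gather*}
\|R_4\|_\infty+\|\D_xR_4\|_\lambda+\|\D_x\tu'\|_\lambda\le C\eps^{7/4},\qquad\|\D_{\tu}R_4\|_\lambda\le C,\\
\|\D_{\tu}\tu'\|_\lambda\le\varpi+C\eps,\qquad\|\tu'\|_\infty\le\varpi\|\tu\|_\infty+C\eps^2 .
\end{gather*}
Thus $x'$ is an Euler step for $\cF$ up to the error $R_4$. Passing to the coordinates $(y,\zeta,\xi)$ adds an error $O(\eps^2)$ in $C^1$ with respect to $x$. Moving away from $\xi=0$ changes the right-hand sides of \eqref{cluster}, and their derivatives in $(y,\zeta)$, by at most $C\|\xi\|_\infty\le C\eps^{1/2}$. Their derivatives in $\xi$ are at most $C$.

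Write $\mathfrak n=|\delta y|+\|\delta z\|_\lambda$. From \eqref{cluster}, \eqref{xi} and the weights in the norm of $z$ we find, for large $M$,
\begin{align*}
|\delta y'-\delta y-\eps\D f^1(y)\delta y|&\le\eps C_1\big(M^{-1/2}|\delta y|+\|\delta z\|_\lambda\big)+C\eps^{5/4}\mathfrak n,\\
|\delta\zeta'|&\le(1-\tfrac34\eps M)\|\delta z\|_\lambda+\eps C_1M^{1/2}|\delta y|+C\eps^{5/4}\mathfrak n,\\
\eps^{-1/4}\|\delta\xi'\|_\lambda&\le(1-\eps M)\|\delta z\|_\lambda+C\eps^{5/4}\mathfrak n,\\
\eps^{-3/2}\|\delta\tu'\|_\lambda&\le\varpi\|\delta z\|_\lambda+C\eps^{1/4}\mathfrak n .
\end{align*}
Now $C_1M^{1/2}/\ell=C_1M^{3/4}$ is small compared with $M$, and $C_1\ell$ is small compared with $\gamma$. This gives \eqref{cone} and the second part of \eqref{close}. The first part of \eqref{close} follows from \eqref{cluster}. Finally, on $\B_2\times\cD$,
\begin{gather*}
|\zeta'|\le(1-\tfrac34\eps M)M^{-1/2}+\eps C_1+C\eps^{3/2},\\
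\|\xi'\|_\infty\le(1-\eps M)\eps^{1/2}+C\eps^{7/4},\qquad
\|\tu'\|_\infty\le\varpi\eps^{7/4}+C\eps^2 .
\end{gather*}
Hence $z'\in\cD$.
\end{proof}

To pass from these estimates to a manifold we use the graph transform \cite{Fenichel,HPS}. The version that we need is proved in Appendix A.

\begin{lemma}\label{graph}
Let $\mathcal Z$ be a Banach space. Let $\cU\subset\B_2\times\mathcal Z$ be closed and bounded, have convex fibres, and contain the graph of a $C^1$ map $\B_2\to\mathcal Z$ of slope at most $\ell\le1$. Let a map $(y,z)\mapsto(y',z')$ have a Lipschitz derivative satisfying \eqref{cone} on a neighbourhood of $\cU$, with $8a_0\le m_0<1/\eps$. Suppose that, for $(y,z)\in\cU$, we have $y\cdot(y'-y)>0$ if $|y|=2$, and $(y',z')\in\cU$ if $y'\in\B_2$. Put $\kappa=1-7\eps m_0/8$.
\begin{itemize}
\item[(a)] The image of an $\ell$-Lipschitz graph $\sigma$ in $\cU$ is an $\ell$-Lipschitz graph over a set containing $\B_2$. Its restriction $\Gamma\sigma$ to $\B_2$ satisfies $\|z'-\Gamma\sigma(y')\|\le\kappa\|z-\sigma(y)\|$ whenever $(y,z)\in\cU$ and $y'\in\B_2$.
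\item[(b)] The map $\Gamma$ has a unique fixed point. It is $C^1$, and every point of its graph has a backward orbit on the graph.
\item[(c)] Every forward orbit that stays in $\cU$ converges exponentially to an orbit on this graph.
\end{itemize}
\end{lemma}

We apply the lemma to $\bar\Psi$ on $\B_2\times\cD$, with $\lambda=1$. The outward condition holds by \eqref{close} and our preparation of $f$. We obtain a deterministic invariant graph $\bar\sigma:\B_2\to\cD$. By \eqref{compare} its slope is at most $\ell$ for every $\lambda$.

\section{From the averaged map to the network}\label{S:finite}

The parameter $\eps$ is now fixed. We write $C_\eps$ for constants that may also depend on it, and $o(1)$ for quantities that tend to zero in probability as $N\to\infty$.

\subsection{Fluctuations}

\begin{lemma}\label{conc}
For each $N$ fix a deterministic state $(x,u)$ with $x\in\mathcal X$. At these states,
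\[
\|\Phi-\bar\Phi\|_\infty=o(1),\qquad\|\D\Phi-\D\bar\Phi\|_\lambda\le C\lambda+o(1).
\]
\end{lemma}

\begin{proof}
The inputs are bounded, so $s$ ranges over a bounded interval in \eqref{map}. For fixed $i$ and $s$, the input $\psi_i(s)$ is a constant plus a sum of independent terms of order $1/N$. By \eqref{W0} its mean differs from the averaged input $\bar\psi_i(s)$ by a quantity that tends to zero uniformly. By Hoeffding's inequality, it deviates from its mean by more than $N^{-1/3}$ with probability at most $2\exp(-N^{1/3}/C)$. Both inputs are Lipschitz in $s$. A union bound over $i$ and a grid of mesh $1/N$ gives $\max_i\sup_s|\psi_i-\bar\psi_i|=o(1)$. Since $S$ is positive, the first claim follows.

In \eqref{deriv}, replace $\psi_i$ and $v_i$ by their averaged values in the factors $S$ and $S'$ and in the upper limit. This changes $\D\Phi$ by an array of size $o(1)$. The mean of the resulting array differs from $\D\bar\Phi$ by an array of size $o(1)$. Its diagonal entries with $q\ge1$ are deterministic. Its diagonal entries with $q=0$ are sums of independent terms of order $1/N$, so they are all within $o(1)$ of their means. Each off-diagonal entry depends on one fibre only.

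It remains to treat the centred off-diagonal parts $E^q$. Each has independent entries, bounded by $b_q/N$ with $b_q=C\e^{-\alpha Tq/8}$. In
\[
\E\operatorname{tr}\big(E^q(E^q)^\top\big)^2=\sum_{i,i',j,j'}\E\big[E^q_{ij}E^q_{i'j}E^q_{i'j'}E^q_{ij'}\big]
\]
only terms with $i=i'$ or $j=j'$ survive, so the sum is at most $2b_q^4/N$. The spectral norms therefore satisfy $\E\sum_q\varpi^{-q}\|E^q\|_{\rm op}\le CN^{-1/4}$. Moreover $\max_i|(E^qw)_i|\le b_q|w|_{\rm rms}$ for any vector $w$. Hence
\[
\|E^qw\|_\lambda\le\big(\|E^q\|_{\rm op}+\lambda b_q\big)|w|_{\rm rms},
\]
and summing over $q$ completes the proof.
\end{proof}

\subsection{Persistence of the manifold}\label{S:persist}

Consider the tube
\[
\cU=\{(y,z):\ y\in\B_2,\ \|z-\bar\sigma(y)\|_\lambda\le\varrho\}.
\]
By \eqref{lip}, the maps $\Psi$ and $\bar\Psi$ are $C_\eps$-Lipschitz in the maximum norm. Their derivatives are $C_\eps$-Lipschitz from the maximum norm to the $\lambda$-operator norm. The graph of $\bar\sigma$ has, for any given mesh, a net whose cardinality is independent of $N$. Applying Lemma~\ref{conc} at the points of such nets gives, uniformly on the graph,
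\begin{equation}\label{ongraph}
\|\Psi-\bar\Psi\|_\infty=o(1),\qquad\|\D\Psi-\D\bar\Psi\|_\lambda\le C_\eps\lambda+o(1).
\end{equation}
By \eqref{compare}, a neighbourhood of $\cU$ lies within distance $2\varrho/\lambda$ of the graph in the maximum norm. On this neighbourhood both differences in \eqref{ongraph} are therefore at most $C_\eps(\lambda+\varrho/\lambda)+o(1)$.

We choose $\lambda$ small, and then $\varrho$ much smaller than $\lambda$, so that the neighbourhood lies in $\B_3\times2\cD$ and $C_\eps(\lambda+\varrho/\lambda)\le\eps\min(\ell,\gamma)/8$. By Proposition~\ref{est}, with probability tending to one, $\Psi$ then satisfies \eqref{cone} and \eqref{close} there in the norm $\|\cdot\|_\lambda$, with $a_0=2C_1$, $m_0=M/4$ and $\gamma_0=\gamma$.

Let $(y,z)\in\cU$ with $y'\in\B_2$, and compare its image with that of $e=(y,\bar\sigma(y))$. By \eqref{cone} the two images differ by at most $(1-\eps m_0)\|z-\bar\sigma(y)\|_\lambda$ in $z$, and by at most $\eps a_0\|z-\bar\sigma(y)\|_\lambda$ in $y$. By \eqref{ongraph}, $\Psi(e)$ is within $o(1)$ of $\bar\Psi(e)$. The latter lies on an $\ell$-Lipschitz graph that agrees with $\bar\sigma$ over $\B_2$. Therefore
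\begin{equation}\label{tube}
\|z'-\bar\sigma(y')\|_\lambda\le\kappa\|z-\bar\sigma(y)\|_\lambda+o(1),
\end{equation}
uniformly on $\cU$. With probability tending to one the last term is at most $(1-\kappa)\varrho/2$. Lemma~\ref{graph} then applies to $\Psi$ on $\cU$. It gives an invariant $C^1$ graph $\sigma$, and \eqref{tube} shows that $\sigma$ lies within $\varrho/2$ of $\bar\sigma$.

We can now prove parts (i) and (ii) of Theorem~\ref{main}. On $\cU$ we have $\|\Phi\|_\infty\le C\eps$. Every point on the graph has a backward orbit in $\cU$, so its history satisfies $|u_j^p|\le C\eps$ for all $p$. The cut-off $\chi$ is thus inactive, and orbits on the graph are solutions of \eqref{model}. Define $\widetilde f$ by $y'=y+\eps\widetilde f(y)$ on the graph. By \eqref{close}, $\|\widetilde f-f\|_{C^1(\B)}\le\gamma$. The functions $X_i$ and $\mathcal T$ are read off from $x$ and $\Phi$ on the graph. Since $y\cdot f(y)<-2\gamma$ near the unit sphere, orbits in $\cU$ that start in or near $\B$ enter $\B$ and remain there. This proves (i).

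If the past firing times are changed by at most $\delta_0$, the state moves by at most $C_\eps\delta_0$ in the maximum norm. For small $\delta_0$, independent of $N$, it stays in $\cU$, and the cut-off stays inactive. By Lemma~\ref{graph}(c) the orbit converges exponentially to one on the graph, which eventually lies over $\B$. The increments of $t_0^m$ along the two orbits then differ by an exponentially small amount. After a time shift the firing times converge too. This proves (ii).

\subsection{Inputs}

Put $\varkappa=-(1-c)/(M\Omega\bar Z)$. A constant input $\iota$ adds $-\bar Z\varkappa\iota_a$ to $F_i$ for $i\in V_a$. This term is constant on clusters, and it adds $\iota$ to $\dot y$ in \eqref{cluster}. All estimates of Sec.~\ref{S:slow} thus hold for $|\iota|\le J$, with $f+\iota$ in place of $f$. We take all parameters to have been chosen with the present subsection in mind.

For a varying input, describe step $m$ by a \emph{symbol} $\omega=(\jmath,\iota^+)$, where
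\[
\jmath(s)=\iota\big(\eps(t_0^m+s)/T\big),\qquad \iota^+=\iota(\eps t_0^{m+1}/T),
\]
and $s$ ranges over a fixed bounded interval that covers the step. We allow all pairs with $|\jmath|,|\iota^+|\le J$, $|\jmath'|\le J\eps/T$, $|\jmath''|\le J\eps^2/T^2$ and $|\iota^+-\jmath(0)|\le2J\eps$. With $x$ normalised to have mean zero on $V_0$, the input to $i\in V_a$ in \eqref{psi} gains the term $\eps\varkappa\jmath_a(x_i+s)$. We define $\tu$ using the constant input $\jmath(0)$ before the step and $\iota^+$ after it. Each symbol then defines maps $\Psi_\omega$ and $\bar\Psi_\omega$.

Compared with a constant input, the values and derivatives of $R$ and $\tu'$ change by $O(\eps^2)$. Hence Proposition~\ref{est} holds for every $\bar\Psi_\omega$, with $f+\jmath(0)$ in place of $f$. Lemma~\ref{conc} is unaffected by a deterministic current.

Let $\Gamma_\omega$ be the graph transform of $\bar\Psi_\omega$. For any sequence of past symbols $\boldsymbol\omega=(\omega_1,\omega_2,\dots)$, Lemma~\ref{graph}(a) shows that
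\[
\bar\sigma_{\boldsymbol\omega}=\lim_{k\to\infty}\Gamma_{\omega_1}\cdots\Gamma_{\omega_k}0
\]
exists and is $\ell$-Lipschitz. It depends on each symbol in a Lipschitz way, with a constant that decays geometrically in the age of the symbol, uniformly in $N$. The symbols form a totally bounded set in $C^1\times\R^d$, by the Arzel\`a--Ascoli theorem. So the set of all triples $(\omega,y,\bar\sigma_{\boldsymbol\omega}(y))$ has nets of any given mesh whose cardinality is independent of $N$.

The argument of Sec.~\ref{S:persist} now applies to all these graphs at once. With probability tending to one, each $\Psi_\omega$ satisfies \eqref{close} on the tube around each $\bar\sigma_{\boldsymbol\omega}$. It also maps that tube into the tube around $\bar\sigma_{(\omega,\boldsymbol\omega)}$, with the estimate \eqref{tube}, provided $y'\in\B_2$. Since this holds for all symbols simultaneously, it does not matter that the symbols met along a solution depend on that solution. This gives the inequality in (iii). Once the input has stopped, $\bar\sigma_{\boldsymbol\omega}$ converges to $\bar\sigma$. By \eqref{tube} the solution then enters $\cU$, and Lemma~\ref{graph}(c) applies. The proof of Theorem~\ref{main} is complete.

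\section{Excitable network attractors}\label{S:automata}

A zero $y^*$ of $\widetilde f$ gives firing times $T_i^m=t_0^0+m\mathcal T(y^*)+X_i(y^*)$. This is a phase-locked state in the sense of \cite{CTRN}. For small $\gamma$, each hyperbolic equilibrium of $f$ in $\B$ therefore gives a phase-locked state with the same number of unstable directions.

More generally, for fixed $t$ the $\lfloor t/\eps\rfloor$th iterate of $y\mapsto y+\eps\widetilde f(y)$ is $C^1$-close to the time-$t$ map of $f$. If $f$ has a hyperbolic strange attractor, then its trapping region and its expanding cone field persist. The spike times are then chaotic, in the sense that every orbit in that region has a positive Lyapunov exponent.

We now turn to the target proposed in \cite{CTRN}. A finite automaton consists of a set of states $\mathcal S$, an alphabet $\mathcal A$, and a transition rule $(s,a)\mapsto a(s)$. Any finite directed graph gives an automaton: the letters are the edges, and each edge moves its tail to its head and fixes all other vertices.

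\begin{corollary}
Assume (A1)--(A4), and fix a finite automaton and $\gamma>0$. With probability tending to one as $N\to\infty$, shortening at most $\gamma N^2$ delays by $\tau_*$ gives a network with the following property. Each $s\in\mathcal S$ is represented by its own phase-locked state, asymptotically stable up to time shifts, and each letter by a fixed pulse of current. Any finite sequence of pulses, separated by pauses of at least a fixed length, takes the network from the state representing $s$ to the state representing the one that the automaton reaches from $s$.
\end{corollary}

\begin{proof}
We use a continuous master--slave flip-flop. Let $H:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$, and applied componentwise to vectors. Let $\mathbf 1_s$ be the standard basis of $\R^{\mathcal S}$, and define matrices by $L_a\mathbf 1_s=\mathbf 1_{a(s)}$. For $y=(p,q,e)\in\R^{\mathcal S}\times\R^{\mathcal S}\times\R^{\mathcal A}$ consider
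\begin{align*}
\dot p&=-p+H(p)+\sum_ag_a\big(L_aH(q)-H(p)\big),&g_a&=H(2e_a-1),\\
\dot q&=-q+H(q)+g_*\big(H(p)-H(q)\big),&g_*&=\prod_a\big(1-H(2e_a)\big),\\
\dot e&=-e+\iota .
\end{align*}
The right-hand side is $-y$ plus a bounded term. It points into a large ball for all inputs with $|\iota|\le1$, and we rescale this ball to $\B$. Without input, the points $(\mathbf 1_s,\mathbf 1_s,0)$ are sinks with linearisation $-I$. Apply Theorem~\ref{main}, with $\gamma$ decreased as necessary. The sinks give the required phase-locked states. By part (iii), the linear interpolation of $y^m$ in the slow time $\eps t_0^m/T$ solves the equations above up to an error $O(\gamma)$ in the derivative.

In the pulse for the letter $a$, the component $\iota_a$ rises smoothly to $1$, stays there for a long time, and returns to $0$. Suppose that initially $p$ and $q$ are within $1/4$ of $\mathbf 1_s$ in the maximum norm, and that $|e|\le1/10$. Up to $O(\gamma)$, the variable $e_a$ then rises once and falls once. The other components of $e$ stay below $1/6$.

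Until $e_a$ reaches $2/3$ we have $g_a=0$, and both $p$ and $q$ stay near $\mathbf 1_s$. From then until $e_a$ falls to $1/3$ we have $g_*=0$, so $q$ still stays near $\mathbf 1_s$. On the plateau $g_a=1$, and $p$ relaxes to within $1/4$ of $\mathbf 1_{a(s)}$. It remains there as $g_a$ decreases, because $H(p)=L_aH(q)=\mathbf 1_{a(s)}$. After $e_a$ has fallen to $1/3$, the gate $g_a$ stays zero. During the pause $g_*$ becomes $1$, and $q$ relaxes to $\mathbf 1_{a(s)}$.

The initial situation is thus restored with $a(s)$ in place of $s$, and we may iterate. After the last pulse, part (iii) gives convergence to the corresponding phase-locked state.
\end{proof}

\section{Discussion}\label{S:disc}

We have asked what conduction delays can make a given spiking network do. For the networks of Sec.~\ref{S:model}, they can produce an approximation of any finite-dimensional dynamics on a slow time scale. The mechanism has three parts. Dispersed delays cancel the rhythmic part of the coupling and leave every phase nearly neutral. A slight bias in the delays then controls these neutral directions, however heterogeneous the weights are. The autapse and the nonlinearity of $S$ make each neuron sensitive to when its input arrives, and so convert the bias into the coupling \eqref{F}.

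The hypotheses have distinct roles. If $S$ is affine, the phase-locking equations do not involve the delays \cite{CTRN}, so some nonlinearity is needed. If $w_0=0$ then $Z$ is constant and our construction gives nothing. In particular, the theorem does not cover the random network without self-connections simulated in \cite{CTRN}. The triangular jitter is what makes the total gain \eqref{G} independent of the phases. We have not treated other distributions of delays, sparse networks, or row sums that remain unequal as $N$ grows.

There are further limitations. The installed dynamics is slow, it is carried by small lags, and its attraction is local. Other attractors may coexist with it. The required network size grows with the complexity of the target and with the accuracy, and we give no estimate for it. Because the realisation is approximate, it does not guarantee exact heteroclinic connections.

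Finally, the theorem concerns what delays can express, and says nothing about how they are learned. The rule \eqref{rule} is nevertheless close to local. Apart from a normalisation, it uses only the two clusters that a fibre joins, the sign of its weight, and the phase of its delay. It is natural to ask whether an activity-dependent rule, such as the one in \cite{CTRN} or one sensitive to spike timing, can write the same bias during a period of training.

\appendix
\section*{Appendix A}

Here we prove Lemma~\ref{graph}. Let $\sigma$ be an $\ell$-Lipschitz graph in $\cU$, and write $y'=y+\eps g(y)$ along it. Apply \eqref{cone} on short segments between points of the graph, and use the convexity of $\B_2$. This shows that $g$ is $2a_0$-Lipschitz, and that $z'$ is $(1-\eps m_0)\ell$-Lipschitz as a function of $y$.

Extend $g$ to $\R^d$ by composing it with the nearest-point projection onto $\B_2$. Then $\mathcal G=\mathrm{id}+\eps g$ is a bijection, and its inverse has Lipschitz constant at most $(1-2\eps a_0)^{-1}$. The outward condition gives $|\mathcal G(y)|>|y|$ for $|y|\ge2$, so $\mathcal G^{-1}(\B_2)\subset\B_2$. The image of the graph is thus a graph over a set containing $\B_2$. Its slope is at most $(1-\eps m_0)\ell/(1-2\eps a_0)\le\ell$.

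For $(y,z)\in\cU$ with $y'\in\B_2$, apply \eqref{cone} on the segment from $(y,\sigma(y))$ to $(y,z)$. This gives
\[
\|z'-\Gamma\sigma(y')\|\le(1-\eps m_0+\ell\eps a_0)\|z-\sigma(y)\|\le\kappa\|z-\sigma(y)\|,
\]
which proves (a). It follows that $\Gamma$ is a contraction, in the supremum norm, of the complete space of $\ell$-Lipschitz graphs in $\cU$. Its fixed point has backward orbits, since $\mathcal G^{-1}(\B_2)\subset\B_2$.

For smoothness, note that $\Gamma$ preserves $C^1$ graphs and transforms their slopes $A$ by
\[
A\mapsto A'=(\D_yz'+\D_zz'A)(\D_yy'+\D_zy'A)^{-1}.
\]
At a fixed base point, two slopes of norm at most $\ell$ satisfy
\[
A_1'-A_2'=(\D_zz'-A_2'\,\D_zy')(A_1-A_2)(\D_yy'+\D_zy'A_1)^{-1}.
\]
Slopes are therefore contracted by the factor $\kappa/(1-2\eps a_0)<1$, and the transformation depends continuously on the underlying graph. By the fibre contraction theorem \cite{HP}, the iterates of a $C^1$ graph converge together with their derivatives. This proves (b).

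Finally, let $(y^m,z^m)$ be an orbit in $\cU$, and let $\mathcal G$ correspond to the invariant graph $\sigma$. By (a), $\|z^m-\sigma(y^m)\|=O(\kappa^m)$, and so $y^{m+1}=\mathcal G(y^m)+O(\kappa^m)$. Since $\kappa<1-2\eps a_0$, the limits $\widehat y^{\,m}=\lim_{k\to\infty}\mathcal G^{-k}(y^{m+k})$ exist in $\B_2$. They satisfy $\widehat y^{\,m+1}=\mathcal G(\widehat y^{\,m})$ and $|\widehat y^{\,m}-y^m|=O(\kappa^m)$. This proves (c).

\end{document}
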